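\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, left=1in, right=1in, top=1.25in, bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ttr}{\mathfrak{t}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{remarks}{
  \par\vspace{1ex}
  \noindent\textbf{Remarks.}\begin{itemize}\setlength\itemsep{0pt}}
  {\end{itemize}\par\vspace{1ex}}

\title{How far $\cR$-transforms determine the spectrum of a polynomial\\
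in free non-Hermitian operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousseyroux and Potters describe the spectral edges of a product of two free
non-Hermitian matrices through two functions of one variable, extracted from
the transforms $\cR_1$ and $\cR_2$. In this paper, we find how far such a
description extends, for the spectrum of the limiting bounded operators. We
first give a necessary and sufficient condition for the invertibility of any
polynomial in two $*$-free operators $a$ and $b$. When the polynomial does not
involve $b^*$, its outer spectral boundary depends on $b$ only through the
spectrum of $b$ and these two functions. The same holds for the holes, for all
such polynomials and all $b$ with a given spectrum $K$, if and only if
$\C\setminus K$ is connected. In general a two-point function is necessary and
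sufficient. We construct two operators with identical $\cR_1$ and $\cR_2$ for
which $ab+ba$ has different spectra. We also show that the product of a
symmetric matrix and a centered one can have arbitrarily many rings.
\end{abstract}

\section{Introduction}

The edges of a sum of large free Hermitian matrices, or of a product of
positive ones, can be read off the scalar $R$- and $S$-transforms~\cite{VDN}.
Without hermiticity one turns to $2\times2$ transforms~\cite{BJN}, written
in~\cite{BP1} as two functions $\cR_1$ and $\cR_2$. With the replica method,
Bousseyroux and Potters obtained equations for the spectral boundary of
$\mathbf A+\mathbf B$~\cite{BP2} and then of $\mathbf A\mathbf B$~\cite{BP},
where $\mathbf A$ is deterministic and $\mathbf B$ is rotationally invariant.
These equations use very little about $\mathbf B$: essentially the branches of
\begin{equation}\label{edgefunctions}
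  g\mapsto \cR_{2,\mathbf B}(0,g)
  \qquad\text{and}\qquad
  g\mapsto \partial_\alpha\cR_{1,\mathbf B}(0,g).
\end{equation}
They produce candidate curves, and \cite{BP} leaves open which branches and
which curves give true edges. One may also wonder whether so little
information is enough for anything beyond a sum or a product, for instance for
$\mathbf A\mathbf B+\mathbf B\mathbf A$. We answer both questions for the
spectrum of the large-$N$ limit.

Several special cases are rigorously understood. Haagerup and Larsen~\cite{HL}
computed the spectral radius of a product of two centered $*$-free operators.
They also proved the following statement, which we shall use. If $U$ is a Haar
unitary $*$-free from $x$, then $xU$ has spectral radius
$\|x\|_2=\tau(x^*x)^{1/2}$. If moreover $x$ is invertible, then the spectrum
of $xU$ and the support of its Brown measure both equal
\begin{equation}\label{ring}
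  \bigl\{z\in\C:\ \|x^{-1}\|_2^{-1}\le |z|\le \|x\|_2\bigr\}.
\end{equation}
The closest work to ours is that of Lehner~\cite{Lehner}, who expanded the
resolvent of a free sum in alternating words and obtained a sufficient
condition for invertibility, from which he computed spectral borders. For
operators on universal covering trees, Angel, Friedman and Hoory~\cite{AFH}
gave a necessary and sufficient condition of the same kind. For general
polynomials, spectra have been studied when the random inputs are circular or
semicircular~\cite{BBCC,Miyagawa,CKMYZ}. With arbitrary inputs, one can
linearize and hermitize~\cite{BSS}, or use the conjectural block equations
of~\cite{Bblock}. Both routes call for matrix-valued transforms of
$\mathbf B$ whose size grows with the polynomial.

Our setting is the following. All operators are bounded and belong to a von
Neumann algebra with a faithful normal tracial state $\tau$. We write
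$\sigma(b)$ for the spectrum of $b$. The unbounded component of
$\C\setminus\sigma(b)$ is the \emph{outer domain} of $b$, its boundary is the
\emph{outer boundary}, and the bounded components are the \emph{holes}.
Suppose that $\mathbf A_N\to a$ and $\mathbf B_N\to b$ strongly, meaning that
normalized traces and norms of $*$-polynomials converge, and that
$\mathbf B_N$ is conjugated by an independent Haar unitary matrix. Then the
pair almost surely converges strongly to a $*$-free pair~\cite{CM}. Hence
$\sigma(p(a,b))$ is exactly the set of $z$ at which the least singular value
of $z-p(\mathbf A_N,\mathbf B_N)$ tends to zero, and compact sets outside it
eventually contain no eigenvalue. The edges in~\cite{BP} are instead those of
the support of the Brown measure. That support is contained in the spectrum
and can be smaller. Our statements concern the spectrum, except
Results~\ref{res:rings} and~\ref{res:ring}, which hold for both notions.

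In this paper, we first prove an exact invertibility criterion
(Result~\ref{res:criterion}). It is a finite system of equations with one
stability inequality, and it has at most one stable solution up to
normalization. We deduce our main result (Result~\ref{res:main}): the
information used in~\cite{BP} governs the outer boundary of every polynomial
not involving $b^*$, while for the holes there is a topological obstruction.
As applications, we determine the whole spectrum of $ab$ and give a
counterexample to the ring statement of~\cite[Result~3]{BP}. The examples of
Section~\ref{sec:examples} show that even complete knowledge of $\cR_1$ and
$\cR_2$ does not locate the holes.

\section{Main result}

We begin with the transforms. For $z\notin\sigma(b)$ we use the functions
of~\cite{BP},
\begin{equation}
  \g_b(z)=\tau\bigl[(z-b)^{-1}\bigr],\quad
  \ttr_b(z)=z\g_b(z)-1,\quad
  h_b(z)=\|(z-b)^{-1}\|_2^2,\quad
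  f_b(z)=\|b(z-b)^{-1}\|_2^2 .
\end{equation}
Where $\g_b\ne0$, the branches of~\eqref{edgefunctions} are given
by~\cite[Result~4]{BP1}
\begin{equation}\label{dictionary}
  \cR_{2,b}(0,\g_b(z))=z-\frac1{\g_b(z)},
  \qquad
  \partial_\alpha\cR_{1,b}(0,\g_b(z))=\frac1{|\g_b(z)|^2}-\frac1{h_b(z)} .
\end{equation}
We can therefore avoid multivalued functions by working with $\g_b$ and $h_b$.

\begin{definition}
The \emph{edge data} of $b$ are the set $\sigma(b)$ and the functions $\g_b$
and $h_b$ on its complement. The \emph{two-point function} of $b$ is
\begin{equation}
  h_b(z,w)=\tau\bigl[((z-b)^{-1})^*(w-b)^{-1}\bigr],
  \qquad z,w\notin\sigma(b).
\end{equation}
\end{definition}

The complete transforms $\cR_{1,b}$ and $\cR_{2,b}$ are obtained by inverting
the $2\times2$ resolvent $\cG_b$ of~\cite{BP1,BP}. Knowing $\cG_b$ is
equivalent to knowing
\begin{equation}\label{potential}
  \tau\log\bigl((b-z)^*(b-z)+\varepsilon\bigr),
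  \qquad z\in\C,\ \varepsilon>0,
\end{equation}
that is, the singular-value distribution of every shift of $b$. In particular
$\cG_b$ determines the edge data.

We need some notation for matrices of operators. We write $\E$ for the
entrywise application of $\tau$, and $\|T\|_2^2=\Tr\E[T^*T]$. Let $\cA$ and
$\cB$ be free von Neumann subalgebras, let $x$ be an $l\times k$ matrix over
$\cA$, and let $y$ be a $k\times l$ matrix over $\cB$. We denote by
$\varrho(x,y)$ the spectral radius of the completely positive map
\begin{equation}\label{Phi}
  \Phi:M_k(\C)\to M_k(\C),\qquad \Phi(V)=\E\bigl[x^*\,\E[y^*Vy]\,x\bigr].
\end{equation}
For $k=l=1$, this is $\|x\|_2^2\|y\|_2^2$.

\begin{result}\label{res:criterion}
Let $\cA$ and $\cB$ be free. Let $L=(X\ \ Y)$ be a square matrix of size
$k+l$, whose first $k$ columns $X$ have entries in $\cA$ and whose last $l$
columns $Y$ have entries in $\cB$. Then $L$ is invertible if and only if there
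is a scalar matrix $S\in GL_{k+l}(\C)$ such that the blocks of
\begin{equation}
  SL=\begin{pmatrix}X_1&Y_1\\X_2&Y_2\end{pmatrix}
\end{equation}
have the following properties: $X_1$ and $Y_2$ are invertible, and
$x=X_2X_1^{-1}$, $y=Y_1Y_2^{-1}$ satisfy
\begin{equation}\label{system}
  \E[x]=0,\qquad \E[y]=0,\qquad \varrho(x,y)<1 .
\end{equation}
In that case, with $J=\diag(1_k,0_l)$,
\begin{equation}\label{pi}
  \E\bigl[LJL^{-1}\bigr]=S^{-1}JS .
\end{equation}
In particular, $S$ is unique up to left multiplication by a block-diagonal
matrix.
\end{result}

\begin{remarks}
\item After linearization, this decides whether $z\in\sigma(p)$ for every
polynomial $p$ in elements of $\cA$ and $\cB$, adjoints included; see
Appendix~\ref{app:main}. No regularity is assumed, and $z$ may lie in a hole.
\item Sufficiency is a matrix form of the argument of~\cite{HL,Lehner}. The
main point is necessity. It rests on the fact that the expectation of the
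idempotent $LJL^{-1}$ is again an idempotent. This extends the subordination
property of Biane and Voiculescu~\cite{Biane,Voiculescu} to the whole
resolvent set, including the places where the usual subordination functions
are infinite.
\end{remarks}

An \emph{$\cA$-polynomial} $p(b)$ is a finite sum of terms
$a_0ba_1b\cdots ba_m$ with $m\ge0$ and $a_i\in\cA$. Thus $a$ and $a^*$ may
both appear, but $b^*$ may not. We write $p(b')$ for the same expression
evaluated at $b'$. We can now state the main result.

\begin{result}\label{res:main}
Let $b$ and $b'$ each be $*$-free from $\cA$, and let $p$ be an
$\cA$-polynomial.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textbf{Outer boundary.} If $b$ and $b'$ have the same outer domain and
$h_b(z)=h_{b'}(z)$ for large $|z|$, then $p(b)$ and $p(b')$ have the same
outer domain.
\item \textbf{Sums and products.} If $b$ and $b'$ have the same edge data and
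$p(b)=a_0+a_1ba_2$, then $\sigma(p(b))=\sigma(p(b'))$.
\item \textbf{Whole spectrum.} If $b$ and $b'$ have the same spectrum and the
same two-point function, then $\sigma(p(b))=\sigma(p(b'))$. Conversely, if
$\cA$ contains a Haar unitary and this equality holds for every $p$, then $b$
and $b'$ have the same spectrum and the same two-point function.
\item \textbf{Limit of the edge data.} Let $K\subset\C$ be compact and
nonempty. If $\C\setminus K$ is connected and $b,b'$ have spectrum $K$ and the
same edge data, then $\sigma(p(b))=\sigma(p(b'))$. If $\C\setminus K$ is not
connected and $\cA$ contains a Haar unitary, then there exist $b,b'$ with
spectrum $K$ and the same edge data, and an $\cA$-polynomial $p$, such that
$\sigma(p(b))\ne\sigma(p(b'))$.
\end{enumerate}
\end{result}

\begin{remarks}
\item Variables can be replaced one at a time. So the positive statements
in (a), (c) and~(d) apply to polynomials without adjoints in any number of
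$*$-free operators. For example, the spectral radius of such a polynomial
depends only on the outer domain of each variable and on its moments
$\tau(b^{*j}b^k)$.
\item By~\eqref{dictionary}, the condition on $h_b$ in~(a) says that the
principal branches of~\eqref{edgefunctions} agree.
\item The mechanism behind (b) and (d) is simple. The diagonal $h_b(z,z)$
determines $h_b(z,w)$ when $z$ and $w$ lie in the same component of
$\C\setminus\sigma(b)$. A sum or a product probes the resolvent of $b$ at a
single point. Other polynomials probe it at several points, which can lie in
different components.
\end{remarks}

\section{Applications}

\subsection{Spectral boundaries of a product}

Let $V_b(z)=h_b(z)-|\g_b(z)|^2$. The origin is outside $\sigma(ab)$ exactly
when $a$ and $b$ are invertible. For the other points, the case $k=l=1$ of
Result~\ref{res:criterion} reads as follows.

\begin{result}\label{res:product}
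Let $a$ and $b$ be $*$-free and let $z\ne0$. Then $z\notin\sigma(ab)$ if and
only if one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $u\notin\sigma(a)$ and $v\notin\sigma(b)$, with $uv\ne z$,
such that
\begin{equation}\label{product}
  \g_a(u)=\frac{v}{uv-z},\qquad
  \g_b(v)=\frac{u}{uv-z},\qquad
  |uv-z|^4\,V_a(u)V_b(v)<|z|^2 .
\end{equation}
\item One has $\tau(a)\neq0$, the point $v=z/\tau(a)$ is outside $\sigma(b)$,
$\ttr_b(v)=0$, and $\|a-\tau(a)\|_2^2\,f_b(v)<|\tau(a)|^2$; or the same holds
with $a$ and $b$ exchanged.
\item One has $\tau(a)=\tau(b)=0$ and $|z|>\|a\|_2\|b\|_2$.
\end{enumerate}
In case \textup{(i)} the pair $(u,v)$ is unique and
$\ttr_{ab}(z)=\ttr_a(u)=\ttr_b(v)=z/(uv-z)$. In the other cases
$\ttr_{ab}(z)=0$.
\end{result}

\begin{remarks}
\item For $u\ne0$, Eq.~\eqref{dictionary} gives $\cR_{2,b}(0,\g_b(v))=z/u$, so
$u/z$ is the value $S_b(\ttr_a(u))$ of the $S$-transform of~\cite{BP}. Since
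$f_a(u)=|\ttr_a(u)|^2+|u|^2V_a(u)$, the inequality in~\eqref{product} becomes
\[
  \partial_\alpha\cR_{1,b}(0,\g_b(v))\,|u/z|^2\,f_a(u)<1 .
\]
Equality is the boundary of type~1 of~\cite[Result~8]{BP}. The correct branch
is the only one that satisfies the inequality.
\item For $u=0$ we get $v=z\tau(a^{-1})$ and $|z|^2V_a(0)h_b(v)<1$. Equality
is the boundary of type~2. It comes with the additional requirement
$\g_b(v)=0$.
\item An edge can also arise because $u$ or $v$ reaches the spectrum of a
factor while the inequality remains strict. Let $a$ be normal with density
$\frac3\pi(1-|\zeta-2|^2)^2$ on the disk $|\zeta-2|\le1$, and let $b=1+c/11$
with $c$ circular. As $\g_b(v)=1/(v-1)$, Result~\ref{res:product} forces
$z\notin\sigma(a)$ whenever $z\notin\sigma(ab)$. Outside the disk
$f_a\le108$, so $(z-a)^{-1}ac/11$ has spectral radius at most
$\sqrt{108}/11<1$ by~\cite{HL}. Thus $\sigma(ab)=\sigma(a)$, and this edge is
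of neither type.
\end{remarks}

\begin{proof}
The matrix $L=\left(\begin{smallmatrix}a&1\\z&b\end{smallmatrix}\right)$ is
invertible if and only if $z-ba$ is, and hence if and only if $z-ab$ is. Up to
scalar factors, the first row of $S$ is $(-1,u/z)$ or $(0,1/z)$, giving
$X_1=u-a$ or $X_1=1$. The second row is $(v,-1)$ or $(1,0)$, giving $Y_2=v-b$
or $Y_2=1$. The four possibilities are
\[
\begin{array}{c|c|c|c}
\text{rows of }S & z\det S & x & zy\\ \hline
(-1,u/z),\ (v,-1) & z-uv & (uv-z)(u-a)^{-1}-v & (uv-z)(v-b)^{-1}-u\\
(0,1/z),\ (v,-1) & -v & va-z & b(v-b)^{-1}\\
(-1,u/z),\ (1,0) & -u & a(u-a)^{-1} & ub-z\\
(0,1/z),\ (1,0) & -1 & a & b
\end{array}
\]
and~\eqref{system} turns into (i), the two forms of (ii), and (iii). The lower
right entry of $LJL^{-1}$ is $z(z-ba)^{-1}$. So~\eqref{pi} gives
$z\g_{ab}(z)=-S_{12}S_{21}/\det S$, which is $uv/(uv-z)$ in the first line
and $1$ in the others.
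\end{proof}

\subsection{Centered products with many rings}

Result~3 of~\cite{BP} asserts that the spectrum of $\mathbf A\mathbf B$ is a
single ring whenever $\mathbf A$ has the law of $-\mathbf A$ and
$\tau(\mathbf B)=0$. The outer circle found there is correct~\cite{HL}, but
the ring statement needs further hypotheses.

\begin{result}\label{res:rings}
Let $m\ge2$. Let $a$ be normal, with mass $1/m$ spread uniformly on each of
the circles $|\zeta|=1,\dots,m$. Let $b$ be Hermitian and $*$-free from $a$,
with mass $1-\eta$ at $1$ and mass $\eta$ at $1-1/\eta$, so that $\tau(b)=0$.
For small $\eta>0$ and each $j=1,\dots,m-1$, there is a circle centered at the
origin which avoids $\sigma(ab)$ and encloses Brown mass $j/m$. In particular,
the spectrum of $ab$ and the support of its Brown measure, which are both
rotation invariant, have at least $m$ components.
\end{result}

\begin{remarks}
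\item For a matrix model, place $N/m$ equally spaced eigenvalues on each
circle and multiply by a uniform random phase. Then $\mathbf A_N$ has the law
of $-\mathbf A_N$. By strong convergence and a contour integral, the fraction
of eigenvalues of $\mathbf A_N\mathbf B_N$ inside the $j$-th circle tends to
$j/m$.
\item The argument in~\cite{BP} sets the unknown $E$ of its main system to
zero. Centering gives $\cR_2(0,0)=0$, but it does not give $\cR_2(G,0)=0$ for
$G\neq0$.
\end{remarks}

\begin{proof}
Let $q=j/m$. On the circle $|u|=j+\frac12$ we have $\g_a(u)=q/u$. The equation
\[
  v\g_b(v)=\frac{(1-\eta)v}{v-1}+\frac{\eta^2v}{1+\eta(v-1)}=q
\]
has the simple root $v_0=-q/(1-q)$ at $\eta=0$, and hence a root
$v_\eta\to v_0$. Put $z=uv_\eta/v_0$. Then $uv_\eta-z=uv_\eta/q$, so the two
equations in~\eqref{product} hold. As $\eta\to0$ we have $V_b(v_\eta)\to0$ and
$|z|\to j+\frac12$, while the other factors in the inequality stay bounded
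uniformly in $u$. The whole circle $|z|=(j+\frac12)|v_\eta/v_0|$ therefore
avoids $\sigma(ab)$ for small $\eta$. On it $\g_{ab}(z)=q/z$, so it encloses
Brown mass $q$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An ensemble with a hidden symmetry}

Result~\ref{res:main}(d) leaves open the possibility that the complete
transforms $\cR_1$ and $\cR_2$ succeed where the edge data fail. The following
ensemble rules this out.

\begin{definition}[Skew rotation ensemble]
For $\gamma>0$, let $b_\gamma$ be the matrix-valued function
\begin{equation}
  b_\gamma(\theta)=
  \begin{pmatrix}e^{i\theta}&\gamma(e^{i\theta}-e^{-i\theta})\\
  0&e^{-i\theta}\end{pmatrix},
  \qquad\text{with}\qquad
  \tau=\frac12\int_0^{2\pi}\Tr(\cdot)\,\frac{d\theta}{2\pi}.
\end{equation}
It is the strong limit of the rotationally invariant matrix obtained by
conjugating $\bigoplus_{j=1}^{N/2}b_\gamma(4\pi j/N)$ with a Haar unitary
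matrix.
\end{definition}

The constant matrix $\left(\begin{smallmatrix}1&-\gamma\\0&1\end{smallmatrix}\right)$
conjugates $\diag(e^{i\theta},e^{-i\theta})$ into $b_\gamma(\theta)$. Hence
$\sigma(b_\gamma)$ is the unit circle, and the upper right entry of
$f(b_\gamma)$ is $\gamma(f(e^{i\theta})-f(e^{-i\theta}))$. For
$f=\sum f_k\zeta^k$ and $g=\sum g_k\zeta^k$ holomorphic near the circle, this
gives
\begin{equation}\label{gram}
  \tau\bigl[f(b_\gamma)^*g(b_\gamma)\bigr]
  =\sum_{k\in\Z}\overline{f_k}\,g_k
  +\gamma^2\sum_{k\ge1}\overline{(f_k-f_{-k})}\,(g_k-g_{-k}).
\end{equation}
For $e^{i\varphi}b_\gamma$, one multiplies $f_k$ and $g_k$ by $e^{ik\varphi}$.

\begin{result}\label{res:hidden}
For $z\in\C$ and $\varepsilon>0$, put $s=1+|z|^2+\varepsilon$. Then
\begin{equation}\label{hidden}
  \tau\log\bigl((b_\gamma-z)^*(b_\gamma-z)+\varepsilon\bigr)
  =\log\frac{s+\sqrt{s^2-4|z|^2+4\gamma^2\varepsilon}}{2}.
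\end{equation}
Consequently all the operators $e^{i\varphi}b_\gamma$ have the same resolvent
$\cG$, and so the same transforms $\cR_1$ and $\cR_2$.
\end{result}

\begin{remarks}
\item Their two-point functions are not all equal. Indeed, \eqref{gram} gives
$\tau(b^*b^{-1})=-\gamma^2e^{-2i\varphi}$ for $b=e^{i\varphi}b_\gamma$.
\item Finite matrices with the same $\cG$ are said to have super-identical
pseudospectra~\cite{FR}. They cannot provide such an example, because their
resolvent sets are connected. Compare the theorem of Greenbaum and
Trefethen~\cite{GT} that the Frobenius norm of the resolvent of a matrix
determines that of every polynomial in it.
\end{remarks}

\begin{proof}
Write $z=re^{i\psi}$ and $d=\sqrt{s^2-4r^2+4\gamma^2\varepsilon}$. The
determinant of $(b_\gamma(\theta)-z)^*(b_\gamma(\theta)-z)+\varepsilon$ equals
\[
  \bigl(s-2r\cos(\theta-\psi)\bigr)\bigl(s-2r\cos(\theta+\psi)\bigr)
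  +4\gamma^2\varepsilon\sin^2\theta
  =\bigl|s\cos\theta+id\sin\theta-2r\cos\psi\bigr|^2 .
\]
Since $2r<s$, the ellipse $s\cos\theta+id\sin\theta$ winds once around
$2r\cos\psi$. By the argument principle, both roots of
$\frac{s+d}2\zeta^2-2r\cos\psi\,\zeta+\frac{s-d}2$ lie in the open unit disk.
Jensen's formula then gives~\eqref{hidden}, whose right-hand side does not
depend on $\psi$.
\end{proof}

\subsection{A ring of unknown width}

\begin{result}\label{res:ring}
Let $0<\alpha<1$ and $p(b)=(b-\alpha)(1-\alpha b)\,U$, where $U$ is a Haar
unitary $*$-free from $b$. For $b=b_\gamma$ and for $b=ib_\gamma$, the
spectrum of $p(b)$ is an annulus and equals the support of its Brown measure.
The two outer radii coincide, and the inner radii satisfy
\begin{equation}
  \lim_{\alpha\to1}\frac{r_-(b_\gamma)}{r_-(ib_\gamma)}=\sqrt{1+\gamma^2}.
\end{equation}
\end{result}

\begin{remarks}
\item Since $\gamma$ is arbitrary, $\cR_1$ and $\cR_2$ do not determine the
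inner edge of cubic polynomials even up to a universal factor.
\end{remarks}

\begin{proof}
We apply~\eqref{ring}. A polynomial has no negative Fourier modes, so the
outer radii agree by~\eqref{gram}. On the unit circle,
\[
  \frac{1-\alpha^2}{(\zeta-\alpha)(1-\alpha\zeta)}
  =\sum_{k\in\Z}\alpha^{|k+1|}\zeta^k .
\]
With $\beta=(1+\alpha^2)/(1-\alpha^2)$, summing the geometric series
in~\eqref{gram} gives
\[
  \frac{(1-\alpha^2)^2}{r_-(b_\gamma)^2}=\beta+\gamma^2(1-\alpha^2),
  \qquad
  \frac{(1-\alpha^2)^2}{r_-(ib_\gamma)^2}
  =\beta+\gamma^2\Bigl(\beta+\frac{\alpha^2}{\beta}\Bigr).
\]
It remains to note that $\beta\to\infty$ as $\alpha\to1$.
\end{proof}

\subsection{An anticommutator}

By Result~\ref{res:main}(b), the edge data determine the spectra of $ab$ and
of $ba$. For their sum, even the complete transforms do not.

\begin{result}\label{res:anti}
Let $a=1+U$, where $U$ is a Haar unitary $*$-free from $b$, and let
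$p(b)=ab+ba$. Take $\gamma=1$. Then $p(b_1)$ and $p(ib_1)$ have the same outer
boundary, which is a circle centered at the origin, but there is a point
$z_*\in(0,2)$ with
\begin{equation}
  z_*\in\sigma(p(ib_1)),\qquad z_*\notin\sigma(p(b_1)).
\end{equation}
\end{result}

\begin{remarks}
\item Since $p(ib_1)=ip(b_1)$, the spectrum has a circular outer boundary
although its holes are not rotation invariant. The transforms cannot detect
their orientation.
\item Degree two is the lowest possible, by Result~\ref{res:main}(b).
\end{remarks}

\begin{proof}
By Results~\ref{res:main}(a) and~\ref{res:hidden}, the outer domain of
$p(e^{i\varphi}b_1)=e^{i\varphi}p(b_1)$ does not depend on $\varphi$. It is
therefore the exterior of a disk centered at the origin.

Let $0\le w<1$, and let $b$ be $b_1$ or $ib_1$. We have
$p(b)-2w=2(b-w)+(b,\,1)\,U\,(1,\,b)^{T}$. This operator is invertible if and
only if $1+\frac12M(b)U$ is, where
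\[
  M(\zeta)=\frac1{\zeta-w}\begin{pmatrix}\zeta&1\\ \zeta^2&\zeta\end{pmatrix}
  =\sum_{k\le1}M_k\zeta^k\qquad(|\zeta|=1),
\]
\[
  M_1=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
  M_0=\begin{pmatrix}1&0\\w&1\end{pmatrix},\qquad
  M_{-k}=w^{k-1}\begin{pmatrix}w&1\\w^2&w\end{pmatrix}\quad(k\ge1).
\]
Without changing the joint distribution, we may write $U=U_1U_2$ with Haar
unitaries such that $U_1,U_2,b$ are $*$-free. Our matrix is then $1-yx$, where
$x=U_21_2$ and $y=-\frac12M(b)U_1$ are centered and have entries in two free
algebras. By~\eqref{gram}, the map~\eqref{Phi} is $\Phi_-$ for $b_1$ and
$\Phi_+$ for $ib_1$, where
\[
  4\Phi_\pm(V)=\sum_{k\le1}M_k^*VM_k+\sum_{k\ge2}M_{-k}^*VM_{-k}
  +(M_1\pm M_{-1})^*V(M_1\pm M_{-1}).
\]
Let $\varrho_\pm(w)$ be the spectral radii. They are continuous in $w$, and
$\varrho_\pm(0)=\frac34$ because $\Phi_\pm(1_2)=\frac34\,1_2$ at $w=0$.

For $w>0$, view $\Phi_\pm$ as $4\times4$ matrices in the basis of matrix
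units. All entries of $\Phi_+$ are positive, and they dominate the absolute
values of the entries of $\Phi_-$. The domination is strict in one entry,
since $(1+w^2)^2>(1-w^2)^2$. The Perron--Frobenius theorem gives
$\varrho_-(w)<\varrho_+(w)$. Keeping only the terms $k\le-1$ of the first sum,
and noting that $M_{-1}$ has the eigenvalue $2w$, we also get
$\varrho_+(w)\ge w^2/(1-w^2)$.

Hence there is a smallest $w_*\in(0,1)$ with $\varrho_+(w_*)=1$. Put
$z_*=2w_*$. Since $\varrho_-(w_*)<1$, Lemma~\ref{lem:haagerup} below shows
that $z_*\notin\sigma(p(b_1))$. For $b=ib_1$ and $w<w_*$, the same lemma gives
$\|(1-yx)^{-1}\|_2^2\ge1/(1-\varrho_+(w))$. This diverges as $w\uparrow w_*$,
so $z_*\in\sigma(p(ib_1))$ by continuity of inversion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFH} O.~Angel, J.~Friedman and S.~Hoory. The non-backtracking
spectrum of the universal cover of a graph. \emph{Trans. Amer. Math. Soc.},
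367:4287--4318, 2015.

\bibitem{BBCC} S.~Belinschi, C.~Bordenave, M.~Capitaine and G.~C\'ebron.
Outlier eigenvalues for non-Hermitian polynomials in independent i.i.d.
matrices and deterministic matrices. arXiv:1906.10674, 2019.

\bibitem{BSS} S.~Belinschi, P.~\'Sniady and R.~Speicher. Eigenvalues of
non-Hermitian random matrices and Brown measure of non-normal operators:
Hermitian reduction and linearization method. \emph{Linear Algebra Appl.},
537:48--83, 2018.

\bibitem{Biane} P.~Biane. Processes with free increments. \emph{Math. Z.},
227:143--174, 1998.

\bibitem{Bblock} P.~Bousseyroux. $R$-transforms for non-Hermitian block random
matrices: a spherical integral approach. arXiv:2609.31730, 2026.

\bibitem{BP1} P.~Bousseyroux and M.~Potters. $R$-transforms for non-Hermitian
matrices: a spherical integral approach. arXiv:2601.09360, 2026.

\bibitem{BP2} P.~Bousseyroux and M.~Potters. Spectral boundaries of
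deterministic matrices deformed by rotationally invariant random non-Hermitian
ensembles. arXiv:2602.16878, 2026.

\bibitem{BP} P.~Bousseyroux and M.~Potters. Spectral properties of
deterministic matrices multiplied by rotationally invariant random
non-Hermitian ensembles. arXiv:2609.03618, 2026.

\bibitem{BJN} Z.~Burda, R.~A. Janik and M.~A. Nowak. Multiplication law and
$S$ transform for non-Hermitian random matrices. \emph{Phys. Rev. E},
84:061125, 2011.

\bibitem{CKMYZ} B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan and P.~Zhong.
Brown measures and spectral convergence for arbitrary GUE polynomials.
arXiv:2611.12785, 2026.

\bibitem{CM} B.~Collins and C.~Male. The strong asymptotic freeness of Haar
and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.},
47:147--163, 2014.

\bibitem{FR} M.~Fortier Bourque and T.~Ransford. Super-identical
pseudospectra. \emph{J. London Math. Soc.}, 79:511--528, 2009.

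\bibitem{GT} A.~Greenbaum and L.~N. Trefethen. Do the pseudospectra of a
matrix determine its behavior? Technical Report TR93-1371, Cornell University,
1993.

\bibitem{HL} U.~Haagerup and F.~Larsen. Brown's spectral distribution measure
for $R$-diagonal elements in finite von Neumann algebras. \emph{J. Funct.
Anal.}, 176:331--367, 2000.

\bibitem{Lehner} F.~Lehner. On the computation of spectra in free probability.
\emph{J. Funct. Anal.}, 183:451--471, 2001.

\bibitem{Lenczewski} R.~Lenczewski. Decompositions of the free additive
convolution. \emph{J. Funct. Anal.}, 246:330--365, 2007.

\bibitem{Miyagawa} A.~Miyagawa. The spectra of polynomials in free
(semi)circular operators. arXiv:2603.19528, 2026.

\bibitem{RX} \'E.~Ricard and Q.~Xu. Khintchine type inequalities for reduced
free products and applications. \emph{J. Reine Angew. Math.}, 599:27--59,
2006.

\bibitem{Voiculescu} D.~Voiculescu. The coalgebra of the free difference
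quotient and free probability. \emph{Internat. Math. Res. Notices},
2000(2):79--106, 2000.

\bibitem{VDN} D.~Voiculescu, K.~Dykema and A.~Nica. \emph{Free Random
Variables}. American Mathematical Society, 1992.

\end{thebibliography}

\appendix

\section{Appendices}

\subsection{Reminder on free products}\label{app:free}

We may assume that the ambient algebra is generated by $\cA$ and $\cB$. A
\emph{word} is a nonempty product of centered elements taken alternately from
$\cA$ and $\cB$. The associated $L^2$ space $\cH$ is the orthogonal sum of
$\C1$ and of the alternating tensor products of $L^2(\cA)\ominus\C$ and
$L^2(\cB)\ominus\C$, a word being identified with the tensor product of its
letters~\cite{VDN}. Sorting words by their \emph{last} letter, we write
\begin{equation}
  \cH=\C1\oplus\cH_\cA\oplus\cH_\cB,
\end{equation}
with orthogonal projections $P_\cA$ and $P_\cB$ onto the last two summands.
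Operators act on $\cH$ by left multiplication. The space $\cH_\cB$ is
invariant under $\cA$, so $P_\cB$ commutes with $\cA$. It is orthogonal to
$L^2(\cA)$, so the conditional expectation $\E_\cA$ onto $\cA$ vanishes on it.
The same holds with $\cA$ and $\cB$ exchanged.

The next lemma is a standard Haagerup-type estimate; compare
\cite{HL,Lehner,RX}. We include the proof for completeness.

\begin{lemma}\label{lem:haagerup}
Let $x,y$ be as in~\eqref{Phi}, with $\E[x]=0$ and $\E[y]=0$, and put
$\varrho=\varrho(x,y)$. Then $\|(yx)^j\|_2^2\ge\varrho^j$ for all $j\ge0$. If
$\varrho<1$, then $\sum_j(yx)^j$ converges in norm, and
$\|(1-yx)^{-1}\|_2^2\ge1/(1-\varrho)$.
\end{lemma}

\begin{proof}
By freeness, $\E[((yx)^j)^*(yx)^j]=\Phi^j(1)$. As $\Phi^j$ is completely
positive,
\[
  \|(yx)^j\|_2^2=\Tr\Phi^j(1)\ge\|\Phi^j(1)\|=\|\Phi^j\|\ge\varrho^j .
\]
Now choose $\vartheta\in(0,1)$ with $\varrho<\vartheta^4$. By the same
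identity, every alternating product of $j$ factors $x$ and $y$ has
$\|\cdot\|_2\le C\vartheta^j$.

Let $c_1\cdots c_m$ be such a product. Let $Q_i$ be the projection onto the
words whose \emph{first} letter lies in the algebra of $c_i$. Since $c_i$ is
centered, $c_i=c_i^++c_i^0+c_i^-$, where
\[
  c_i^+=Q_ic_i(1-Q_i),\qquad c_i^0=Q_ic_iQ_i,\qquad c_i^-=(1-Q_i)c_iQ_i .
\]
Because $Q_iQ_{i+1}=0$, only $2m+1$ terms survive in the expansion of
$c_1\cdots c_m$. Each consists of a run of factors $c^+$, at most one factor
$c^0$, and a run of factors $c^-$. We have
$c_1^+\cdots c_j^+=c_1\cdots c_j(1-Q_j)$, and each entry of $c_1\cdots c_j$
acts on the range of $1-Q_j$ by tensoring with a fixed vector. Hence
$\|c_1^+\cdots c_j^+\|\le\|c_1\cdots c_j\|_2$. The run of factors $c^-$ is
bounded in the same way, after taking adjoints. Therefore
$\|c_1\cdots c_m\|\le C'(2m+1)\vartheta^m$, and the series converges in norm.
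Its terms are orthogonal in $L^2$, which gives the last inequality.
\end{proof}

\subsection{Proof of Result~\ref{res:criterion}}\label{app:criterion}

Put $\Pi=LJL^{-1}$ whenever $L$ is invertible. Replacing $L$ by $SL$ replaces
$\Pi$ by $S\Pi S^{-1}$.

\paragraph{Sufficiency and uniqueness.}
If $X_1$ and $Y_2$ are invertible, then
\begin{equation}\label{factor}
  SL=\begin{pmatrix}1&y\\x&1\end{pmatrix}
     \begin{pmatrix}X_1&0\\0&Y_2\end{pmatrix}.
\end{equation}
So $L$ is invertible if and only if $1-yx$ is. With $R=(1-yx)^{-1}$, we then
have
\begin{equation}\label{inverse}
  (SL)^{-1}=\begin{pmatrix}X_1^{-1}R&-X_1^{-1}Ry\\
  -Y_2^{-1}xR&Y_2^{-1}(1+xRy)\end{pmatrix},
  \qquad
  S\Pi S^{-1}=\begin{pmatrix}R&-Ry\\xR&-xRy\end{pmatrix}.
\end{equation}
Under~\eqref{system}, Lemma~\ref{lem:haagerup} gives $R=\sum_j(yx)^j$. Words
have trace zero, so $\E[S\Pi S^{-1}]=J$, which is~\eqref{pi}. If $S'$ is a
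second solution, then $S'S^{-1}$ commutes with $J$ and is block diagonal.

\paragraph{Necessity.}
Let $L$ be invertible and put $\pi=\E[\Pi]$. The idea is to cut a solution of
a linear equation at the root of the free product, as one does on
trees~\cite{AFH,Lenczewski}. Given a scalar vector $e\in\C^{k+l}$, write
\[
  L^{-1}e=(\xi,\eta)\in\cH^k\oplus\cH^l,
  \qquad\text{so that}\qquad e=X\xi+Y\eta,\quad \Pi e=X\xi .
\]
Since $P_\cB$ commutes with $X$, and the component of $X\xi$ along the
constants is $\pi e$,
\[
  X(1-P_\cB)\xi=\pi e+P_\cA X\xi .
\]
Since $P_\cA$ commutes with $Y$ and annihilates $e$, we also have
$P_\cA X\xi=-YP_\cA\eta$. Together, these identities say that
\begin{equation}\label{cut}
  L^{-1}\pi e=\bigl((1-P_\cB)\xi,\ P_\cA\eta\bigr).
\end{equation}
Thus $\Pi\pi e=\pi e+P_\cA X\xi$. Taking the constant component yields
$\pi^2=\pi$. The rank of $\pi$ is $\Tr\E[LJL^{-1}]=k$, because $\tau$ is a
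trace. Choose $S$ with $S\pi S^{-1}=J$. Replacing $L$ by $SL$, we may assume
that $S=1$ and $\pi=J$.

Let $N_{ij}$ be the four blocks of $L^{-1}$. Applying~\eqref{cut} to the
vectors with $\pi e=0$ shows that the entries of $N_{12}$ lie in $\cH_\cB$.
Applying it to those with $\pi e=e$ shows that the entries of $N_{21}$ lie in
$\cH_\cA$. Now apply $\E_\cA$ to $N_{11}X_1+N_{12}X_2=1$, and $\E_\cB$ to
$N_{21}Y_1+N_{22}Y_2=1$. We find
\begin{equation}\label{subordination}
  \E_\cA[N_{11}]\,X_1=1,\qquad \E_\cB[N_{22}]\,Y_2=1 .
\end{equation}
In a finite von Neumann algebra a left inverse is an inverse, so $X_1$ and
$Y_2$ are invertible. Since $\Pi_{21}=X_2N_{11}$ and
$(1-\Pi)_{12}=Y_1N_{22}$, it follows that
\[
  \E[x]=\pi_{21}=0,\qquad \E[y]=(1-\pi)_{12}=0 .
\]

It remains to prove that $\varrho(x,y)<1$. By~\eqref{factor}, the inverse
$R=(1-yx)^{-1}$ exists. By~\eqref{inverse}, $Ry=-X_1N_{12}$, so the entries of
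$Ry$ lie in $\cH_\cB$. For $m\ge1$,
\[
  R=\sum_{j<m}(yx)^j+(Ry)\,x(yx)^{m-1}.
\]
Right multiplication by an entry of $x(yx)^{m-1}$ appends $2m-1$ letters to
any word ending in $\cB$. So the last term has its entries in the closed span
of the words of length at least $2m$, and all the terms above are mutually
orthogonal. By Lemma~\ref{lem:haagerup},
$\sum_{j<m}\varrho(x,y)^j\le\|R\|_2^2$ for every $m$. Hence $\varrho(x,y)<1$.
\qed

\subsection{Proof of Result~\ref{res:main}, parts (a), (b) and (c)}
\label{app:main}

For rational functions $f,g$ without poles on $\sigma(b)$, put
$\langle f,g\rangle_b=\tau[f(b)^*g(b)]$. By Cauchy's formula, knowing this
form is equivalent to knowing the two-point function. We take for $\cB$ the
von Neumann algebra generated by $b$.

\paragraph{Linearization.}
Elementary row and column operations transform $\diag(r+st,1)$ into
$\left(\begin{smallmatrix}r&s\\-t&1\end{smallmatrix}\right)$. This is Higman's
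trick. Repeating it transforms $\diag(z-p(b),1,\dots,1)$ into $A_z-Bb$, where
$A_z\in M_n(\cA)$ and $B\in M_n(\C)$ do not depend on $b$. Therefore
$z\notin\sigma(p(b))$ if and only if
\begin{equation}
  L(b)=\begin{pmatrix}1_n&1_n\\A_z&Bb\end{pmatrix}
\end{equation}
is invertible. In that case the entries of $L(b)^{-1}$ lie in the algebra
generated by $\cA$, $b$ and $(z-p(b))^{-1}$.

Let $z\notin\sigma(p(b))$, and let $S$ be the matrix constructed for $L(b)$ in
Appendix~\ref{app:criterion}. Define matrix functions of a complex variable by
\begin{equation}\label{F}
  \begin{pmatrix}F_1(\zeta)\\F_2(\zeta)\end{pmatrix}
  =S\begin{pmatrix}1_n\\ \zeta B\end{pmatrix},
  \qquad F=F_1F_2^{-1}.
\end{equation}
Then $Y_2=F_2(b)$ and $y=F(b)$, whereas $X_1$ and $x$ are expressed through
$S$ and $A_z$ alone. The entries of $F_2(b)$ commute, so this matrix is
invertible exactly when $\det F_2$ has no zero on $\sigma(b)$. The same $S$
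therefore solves~\eqref{system} for $L(b')$, and $z\notin\sigma(p(b'))$, as
soon as the following condition holds:
\begin{itemize}
\item[(T)] $\det F_2$ has no zero on $\sigma(b')$, and the forms
$\langle\cdot,\cdot\rangle_b$ and $\langle\cdot,\cdot\rangle_{b'}$ agree on
the span of $1$ and the entries of $F$.
\end{itemize}
In each part we check (T). The reverse inclusion then follows by exchanging
$b$ and $b'$.

\paragraph{Part (a).}
Let $D$ be the common outer domain of $b$ and $b'$, and let $z$ lie in the
outer domain of $p(b)$. By Runge's theorem, $(z-p(b))^{-1}$ is a norm limit of
polynomials in $p(b)$. So the entries of $(SL(b))^{-1}$ are norm limits of
$\cA$-polynomials in $b$. Every such polynomial is a linear combination of $1$
and of words with letters in $\cA$ and $\C[b]$, and therefore $\E_\cB$ maps it
into $\C[b]$. By~\eqref{subordination}, the entries of $F_2(b)^{-1}$ lie in
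the norm closure of $\C[b]$.

Taking determinants, we see that $(b-\zeta_0)^{-1}$ lies in this closure for
every zero $\zeta_0$ of $\det F_2$. Thus there is a polynomial $q$ with
$|1-(\zeta-\zeta_0)q(\zeta)|<1$ on $\sigma(b)$. By the maximum principle the
inequality persists on $\C\setminus D$, and so $\zeta_0\in D$. In particular
$\zeta_0\notin\sigma(b')$, and $F$ is holomorphic near $\C\setminus D$.

For large $|v|$ we have
$h_b(v)=\sum_{j,k\ge0}\tau(b^{*j}b^k)\,\bar v^{-j-1}v^{-k-1}$. Hence $b$ and
$b'$ have the same moments $\tau(b^{*j}b^k)$, and their two-point functions
agree near infinity. These functions are antiholomorphic in the first variable
and holomorphic in the second, so they agree on $D\times D$. By Cauchy's
formula the two forms agree on all rational functions holomorphic near
$\C\setminus D$. This proves~(T). The outer domain of $p(b)$ is thus a
connected unbounded set avoiding $\sigma(p(b'))$, so it is contained in the
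outer domain of $p(b')$.

\paragraph{Part (b).}
Here one can take
\[
  A_z-Bb=\begin{pmatrix}z-a_0&-a_1&0\\0&1&-b\\-a_2&0&1\end{pmatrix},
\]
and $B$ has rank one. Every $n\times n$ minor of the $2n\times n$ matrix
in~\eqref{F} then has degree at most one in $\zeta$. By Cramer's rule, the
entries of $F$ are such minors divided by $\det F_2$, up to sign. So they all
lie in the span of $1$ and $(v-\zeta)^{-1}$ for a single $v\notin\sigma(b)$,
or they all lie in the span of $1$ and $\zeta$. In the first case the form is
determined by $\g_b(v)$ and $h_b(v)$. In the second it is determined by the
expansion of $h_b$ at infinity. This proves~(T).

\paragraph{Part (c).}
Condition (T) is immediate. For the converse, $p(b)=b$ gives
$\sigma(b)=\sigma(b')$. Let $f=q_2/q_1$, where $q_1,q_2$ are polynomials and
$q_1$ has no zero on $\sigma(b)$, and let $U\in\cA$ be a Haar unitary. For
$t\in\C$, the $\cA$-polynomial $t\,q_1(b)-q_2(b)U$ is invertible if and only
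if $t\notin\sigma(f(b)U)$. Hence $f(b)U$ and $f(b')U$ have the same spectrum.
Their spectral radii are $\|f(b)\|_2$ and $\|f(b')\|_2$ by~\cite{HL}. So
$\langle f,f\rangle_b=\langle f,f\rangle_{b'}$ for every $f$, and we conclude
by polarization.
\qed

\subsection{Proof of Result~\ref{res:main}, part (d)}

If $\C\setminus K$ is connected, it is the outer domain. The proof of~(a) then
shows that the two-point functions agree, and (c) applies.

Suppose now that $\C\setminus K$ has a bounded component $D_0$, and let
$D_\infty$ be the unbounded one. By the converse in~(c), it is enough to find
two operators with spectrum $K$ that have the same edge data and different
forms $\langle\cdot,\cdot\rangle$. They can then be made $*$-free from $\cA$
by taking free products.

\paragraph{Two measures on $K$.}
Fix $z_0\in D_0$ and put $f_0(\zeta)=1/(\zeta-z_0)$ and $g_0(\zeta)=\zeta$.
Let $\mathcal F_1$ be the space of rational functions without poles in
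$K\cup D_0$. Let $\mathcal F_2$ be the space of rational functions that are
bounded at infinity and have all their poles in $D_0$. Both spaces contain the
constants, and for each $z\notin K$ one of them contains $(z-\zeta)^{-1}$.

For $f\in\mathcal F_1$, the function $(\zeta-z_0)(f_0-f)$ is holomorphic near
$\overline{D_0}$ and equals $1$ at $z_0$. For $g\in\mathcal F_2$, the function
$(g_0-g)/(\zeta-z_0)$ is holomorphic near $\overline{D_\infty}\cup\{\infty\}$
and equals $1$ at infinity. By the maximum principle, each has modulus at
least $1$ somewhere on $K$. So, in $C(K)$, the function $f_0$ is at positive
distance from $\mathcal F_1$, and $g_0$ is at positive distance from
$\mathcal F_2$. The Hahn--Banach theorem gives complex measures $m_1,m_2$ on
$K$ with
\begin{equation}\label{measures}
  m_1|_{\mathcal F_1}=0,\quad m_1(f_0)\ne0,\qquad
  m_2|_{\mathcal F_2}=0,\quad m_2(g_0)\ne0 .
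\end{equation}
Choose a probability measure $\mu$ with support $K$ such that
$m_j=\phi_j\mu$ with $\phi_1,\phi_2$ bounded. Note that $\int\phi_j\,d\mu=0$.

\paragraph{The operators.}
Let $\Gamma$ be the Hermitian $3\times3$ matrix with unit diagonal,
$\Gamma_{12}=\Gamma_{23}=1/3$ and $\Gamma_{31}=i/3$. It is positive definite,
so $\Gamma=T^*T$ with $T$ invertible. Put $E_j^{(1)}=Te_{jj}T^{-1}$, where the
$e_{jj}$ are the diagonal matrix units, and let $E_j^{(2)}$ be the entrywise
complex conjugate of $E_j^{(1)}$. The numbers
$o_s=\Tr\bigl((E_1^{(s)})^*E_2^{(s)}\bigr)$ are $o_1=o$ and $o_2=\bar o$, where
\[
  o=\Gamma_{12}(\Gamma^{-1})_{21}=\frac{i-3}{27\det\Gamma}.
\]
With $c_1=o$ and $c_2=-\bar o$, we have
\begin{equation}\label{cancel}
  \sum_s\bar c_s\,o_s=0,\qquad
  \kappa:=\frac1{12}\sum_s c_s\,o_s=\frac{o^2-\bar o^2}{12}\ne0 .
\end{equation}
On $\{1,2\}\times K^3$, consider the matrix-valued function
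$b(s,\lambda)=\sum_{j=1}^3\lambda_jE_j^{(s)}$. Let $\tau_t$ be the integral of
$\frac13\Tr$ against the measure that gives to the sheet $s$ the weight
\begin{equation}
  \frac12\Bigl(1+t\,\mathrm{Re}\bigl[c_s\,
  \overline{\phi_1(\lambda_1)}\,\phi_2(\lambda_2)\bigr]\Bigr)\,
  d\mu(\lambda_1)\,d\mu(\lambda_2)\,d\mu(\lambda_3).
\end{equation}
For small real $t$, this is a probability measure equivalent to the one at
$t=0$. So $\tau_t$ is a faithful normal tracial state. The operator $b$ is
similar to $\diag(\lambda_1,\lambda_2,\lambda_3)$ and has spectrum $K$.

We have
\[
  \Tr\bigl(f(b)^*g(b)\bigr)
  =\sum_{j,k}\overline{f(\lambda_j)}\,g(\lambda_k)\,
   \Tr\bigl((E_j^{(s)})^*E_k^{(s)}\bigr).
\]
Since $\phi_1$ and $\phi_2$ have mean zero, only the terms with
$\{j,k\}=\{1,2\}$ have an integral that depends on $t$. Expanding the real
part and using~\eqref{cancel}, we obtain
\begin{equation}
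  (\tau_t-\tau_0)\bigl[f(b)^*g(b)\bigr]
  =t\kappa\,\overline{m_1(f)}\,m_2(g)+t\bar\kappa\,\overline{m_2(f)}\,m_1(g).
\end{equation}
By~\eqref{measures}, the right-hand side vanishes when $f=1$, and also when
$f=g=(z-\zeta)^{-1}$ with $z\notin K$. Hence $\g_b$ and $h_b$ do not depend on
$t$. For $(f,g)=(f_0,g_0)$ it equals
$t\kappa\,\overline{m_1(f_0)}\,m_2(g_0)$, which is nonzero for $t\ne0$. The
operator $b$, taken once with $\tau_0$ and once with $\tau_t$, provides the
required pair.
\qed

\end{document}
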